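\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\sech}{\operatorname{sech}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\be}{{\bf e}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\egaldef}{\stackrel{\mbox{\upshape\tiny def}}{=}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}

\begin{document}

\title{Counting the States of Restricted Boltzmann Machines\\ with Independent Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the ensemble of Restricted Boltzmann Machines (RBM) of Decelle, Fissore and
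Furtlehner. Its weight matrix is the sum of Gaussian noise and of $K$ modes, with bounded
singular values and with i.i.d.\ symmetric components of finite kurtosis. In the compositional
phase, reversing the condensed modes could produce as many as $2^K$ states. We ask how many
states there can be at a fixed resolution, when the thermodynamic limit is taken at fixed $K$.

We first prove upper bounds for every spectrum and every noise level, without assuming replica
symmetry. For singular values evenly spaced in a fixed interval, there are at most
$\exp O(K^{1/2})$ states if the biases consist of a bounded part along the modes and an
independent random field. There are at most $\exp O(K^{2/3})$ if the bias of each unit is
correlated in an arbitrary way with that unit's components on the modes.

We then show that both exponents are optimal. They are attained by the ground states of machines
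with Laplace components, once the top singular value exceeds a threshold depending on the noise
level and the aspect ratio. The first needs no bias. The second uses large transverse biases
which switch off half of the hidden units. If the hidden components may follow a mixture of two
product laws, the same spectrum and marginals allow $\exp\Omega(K)$ ground states.
\end{abstract}

\section{Introduction}

A Restricted Boltzmann Machine (RBM)~\cite{Smolensky} is an Ising model on a complete bipartite
graph, whose couplings are fitted so that one layer reproduces a dataset. In a large machine each
cluster of the data should correspond to a thermodynamic state. The number of states is therefore
a basic measure of what a family of machines can represent.

Decelle, Fissore and Furtlehner~\cite{DFF} proposed to model a trained RBM by a weight matrix
made of noise and of $K$ modes, with non-degenerate singular values and i.i.d.\ components. Their
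replica-symmetric (RS) analysis shows that Gaussian components let a single mode condense, while
Laplace components give a compositional phase. There they find numerically that the modes lying
in a window below the top singular value condense together. Each of them can be reversed, so $n$
condensed modes give $2^n$ states. They also observe that real machines cover a dataset better
than their ensemble does, and they suspect that the difference comes from hidden biases
transverse to the modes. This leaves two questions. How many states can the ensemble provide,
and how many can be gained from transverse biases?

Earlier counts concern either degenerate spectra, Gaussian modes or unconstrained weights. The
Hopfield model, in which all patterns have the same strength, has exponentially many mixture
states~\cite{AGS,Gayrard}. At the other extreme, a low-rank recurrent network with one centered
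Gaussian population and real non-degenerate eigenvalues has at most two stable fixed points;
more are obtained with several populations having different gains~\cite{Beiran}. In the
Gaussian-spherical RBM only the top of the spectrum condenses~\cite{DFsph}. With freely chosen
weights an RBM can have exponentially many modes~\cite{MoMo}, and with freely chosen hidden
components and biases it can fit general low-dimensional distributions~\cite{DFexact}. A
different compositional phase, produced by sparse weights, is studied in~\cite{Agliari,TuMo};
see~\cite{DFrev} for a review. Free energy formulas have recently been proved for spin glasses
with Mattis interactions~\cite{ChIs} and for non-convex multi-species models in external
fields~\cite{BoMo}, but they do not count states. For the non-Gaussian ensemble of~\cite{DFF} we
know of no better upper bound than the $\exp O(K)$ given by a net of the space of
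magnetizations. Nets of this kind also underlie the theory of low-complexity Gibbs
measures~\cite{Eldan,Austin}.

We answer both questions up to constant factors in the exponent. Take $K$ singular values evenly
spaced in a fixed interval of unit length, placed high enough compared with the noise. Take
Laplace marginals, and count states at a fixed small resolution. The largest possible logarithm
of their number has the following order (Corollary~\ref{cor:main}).
\begin{center}
\begin{tabular}{llc}
\hline
components & transverse biases & $\log(\text{number of states})$\\
\hline
independent & absent, or independent of the components & $K^{1/2}$\\
independent & arbitrarily correlated with the components & $K^{2/3}$\\
only uncorrelated & arbitrarily correlated with the components & $K$\\
\hline
\end{tabular}
\end{center}
In the first line the biases along the modes are bounded. The upper bounds hold for every
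symmetric law of finite kurtosis and at every noise level. They count all solutions of a set of
exact self-consistency equations, stable or not. The lower bounds count only ground states. So
transverse biases do enlarge the set of states, as suspected in~\cite{DFF}, but with independent
components and such a spectrum they cannot make it exponential in $K$.

The exponents have a simple origin. Modes can condense together only if the differences between
their singular values are compensated by differences between their susceptibilities. The
compensation due to non-Gaussian components is bounded in $\ell^1$ norm, and the compensation due
to biases is bounded in $\ell^2$ norm. Aligning $n$ singular values with spacing $1/K$ costs
$n^2/K$ in the first norm and $n^{3/2}/K$ in the second.

Section~\ref{sec:model} defines the ensemble and its ground states. In Section~\ref{sec:upper}
we derive the self-consistency equations, bound the effect of an arbitrary bias and deduce the
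upper bounds. Section~\ref{sec:lower} contains the constructions, and
Section~\ref{sec:discussion} discusses their scope. We rely on standard tools: the cavity
method~\cite{MPV}, the Efron--Stein decomposition~\cite{EfSt}, Lindeberg's replacement
method~\cite{Chatterjee}, and comparison of Gaussian scale mixtures by concavity in the
variance, as in~\cite{ENT}.

\section{The RBM ensemble and its states}\label{sec:model}

\subsection{Statistical ensemble}

The visible and hidden variables are $s\in\{-1,1\}^{N_v}$ and $\tau\in\{-1,1\}^{N_h}$. The ratio
$\kappa=N_h/N_v$ is fixed, $\kappa_*\egaldef\max(\kappa^{1/2},\kappa^{-1/2})$, and
$L=\sqrt{N_vN_h}$. The Boltzmann measure is $P=e^{H}/Z$, with
\begin{equation}\label{eq:model}
H(s,\tau)=\sum_{i,j}s_iW_{ij}\tau_j-\sum_i\eta_is_i-\sum_j\theta_j\tau_j,
\qquad
W_{ij}=\frac1L\sum_{\alpha=1}^Kw_\alpha u_i^\alpha v_j^\alpha+r_{ij}.
\end{equation}
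The $r_{ij}$ are i.i.d.\ centered Gaussian variables of variance $\sigma^2/L$, with
$\sigma\ge0$. The singular values satisfy $R\ge w_1\ge\dots\ge w_K>0$ for some $R\ge1$, and $w$
denotes the diagonal matrix with these entries. The pairs $(\bu_i,\eta_i)$ are i.i.d.\ copies of
a pair $(\bu,\eta)\in\RR^K\times\RR$, and the pairs $(\bv_j,\theta_j)$ are i.i.d.\ copies of
$(\bv,\theta)$. These two families and the noise are mutually independent. We always assume that
$\EE\bu\bu^T=\EE\bv\bv^T=I$, that $\bu,\bv$ have finite fourth moments, and that $\eta,\theta$
have finite second moments. Two further conditions will be invoked when needed.
\begin{itemize}
\item[(I)] \emph{Independent components.} The components of $\bu$ and of $\bv$ are i.i.d., with a
symmetric law of unit variance and kurtosis $\kappa_u$.
\item[(S)] \emph{Simple biases.} We have $\eta=a\cdot\bu+\eta^\perp$ and
$\theta=b\cdot\bv+\theta^\perp$, where $a,b$ are fixed vectors of Euclidean norm at most $R$,
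$\eta^\perp$ is independent of $\bu$, and $\theta^\perp$ is independent of $\bv$.
\end{itemize}
The ensemble of~\cite{DFF} is given by (I) and (S) with $\eta^\perp=\theta^\perp=0$. Under (I)
alone, the dependence of $\eta$ on $\bu$ and of $\theta$ on $\bv$ is arbitrary.

The notation $o(1)$ and the words ``with high probability'' (w.h.p.) refer to $L\to\infty$ with
everything else fixed. The letter $C$ denotes positive constants depending only on
$R,\sigma,\kappa,\kappa_u$. \emph{They do not otherwise depend on the spectrum or on the biases,
and they do not depend on $K$.}

\subsection{Ground states}

The magnetizations of a configuration are
\[
\hat\tau\egaldef\frac1{N_h}\sum_j\bv_j\tau_j,\qquad
\hat s\egaldef\frac1{N_v}\sum_i\bu_is_i,\qquad M\egaldef(\hat\tau,\hat s)\in\RR^{2K}.
\]
They differ from those of~\cite{DFF} by factors $\kappa^{\pm1/4}$. The modes contribute
$L\,w\hat\tau\cdot\hat s$ to $H$. Since $|\hat s|^2\le\|N_v^{-1}\sum_i\bu_i\bu_i^T\|$, w.h.p.\
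all configurations satisfy $|\hat s|\le1+o(1)$, and likewise $|\hat\tau|\le1+o(1)$.

For $z=(m,\bar m)\in\RR^{2K}$ let $P_z=e^{H-L|M-z|^2}/Z_z$ be the measure in a harmonic trap
centered at $z$. The set of \emph{ground states} consists of the points where the trap costs no
free energy:
\[
\cG\egaldef\Bigl\{z:\ \liminf_{L\to\infty}\frac1L\EE\log\frac{Z}{Z_z}=0\Bigr\}.
\]
The lower limit spares us any assumption on the convergence of the free energy.

Resampling the pair attached to one unit changes $\log Z$ or $\log Z_z$ by a quantity whose
second moment is bounded in $L$. Their derivatives with respect to $r_{ij}$ are bounded by one.
By the Efron--Stein and Gaussian Poincar\'e inequalities, their variances are therefore $O(L)$.
We refer to this as \emph{self-averaging}. It applies in the same way to all the partition
functions below. The next lemma justifies the definition of $\cG$.

\begin{lem}\label{lem:ground}
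(i) If $z\in\cG$, there is a sequence of sizes along which, for every $\delta>0$ and in
probability,
\[
P_z(|M-z|>\delta)\to0\qquad\text{and}\qquad\frac1L\log P(|M-z|\le\delta)\to0.
\]
(ii) For every $\epsilon>0$ there is $\gamma>0$ such that w.h.p.\
$P(\operatorname{dist}(M,\cG)\ge\epsilon)\le e^{-\gamma L}$. In particular $\cG$ is not empty.
\end{lem}

\begin{proof}
In (i), self-averaging gives $Z/Z_z=e^{o(L)}$ in probability along a sequence of sizes. It
remains to use
\[
P_z(|M-z|>\delta)\le e^{-L\delta^2}\frac Z{Z_z},\qquad
P(|M-z|\le\delta)\ge\frac{Z_z}Z\,P_z(|M-z|\le\delta).
\]
If $z\notin\cG$ and $\delta$ is small, then $P(|M-z|\le\delta)\le e^{L\delta^2}Z_z/Z$ is w.h.p.\
exponentially small. Finitely many such balls cover the compact set
$\{|z|\le2,\ \operatorname{dist}(z,\cG)\ge\epsilon\}$, which gives (ii).
\end{proof}

States may form continuous families, so we count them at a given resolution. For a set
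$X\subset\RR^{2K}$, let $\cN_\epsilon(X)$ be the smallest number of Euclidean balls of radius
$\epsilon$ covering $X$.

\section{Upper bounds on the number of states}\label{sec:upper}

\subsection{Mean-field equations without replica symmetry}

Call a real random variable $c$ \emph{admissible} if $\EE c^2\le\kappa_*\sigma^2$. Let $\cF$ be
the set of points $(m,\bar m)$ such that
\begin{equation}\label{eq:mf}
\bar m=\EE\bigl[\bu\tanh(\kappa^{1/2}\,wm\cdot\bu-\eta+c)\bigr],\qquad
m=\EE\bigl[\bv\tanh(\kappa^{-1/2}\,w\bar m\cdot\bv-\theta+\bar c)\bigr]
\end{equation}
for some admissible $c,\bar c$ independent of $(\bu,\eta,\bv,\theta)$. The laws of $c$ and
$\bar c$ may vary from one point of $\cF$ to another. By Bessel's inequality $|m|,|\bar m|\le1$
on $\cF$. The RS equations of~\cite{DFF} have this form with Gaussian $c,\bar c$, so $\cF$
contains all their solutions. We now show that it contains the true states as well.

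\begin{lem}\label{lem:cavity}
Let $\langle\cdot\rangle$ be the average over $\tau$ with respect to a random probability measure
which is independent of the $i$-th row of $r$. There are random variables $Y>0$ and $c$,
depending only on this measure and this row, such that $c$ is admissible and
\[
\langle\cosh(h+(r\tau)_i)\rangle=Y\cosh(h+c)\qquad\text{for all }h\in\RR.
\]
The same holds with the two layers exchanged.
\end{lem}

\begin{proof}
Put $Y_\pm=\langle e^{\pm(r\tau)_i}\rangle$, $Y=\sqrt{Y_+Y_-}$ and $c=\frac12\log(Y_+/Y_-)$. The
identity is immediate. Given the measure, $c$ is an odd function of the row, with partial
derivatives in $[-1,1]$. The Gaussian Poincar\'e inequality gives
$\EE c^2\le N_h\sigma^2/L\le\kappa_*\sigma^2$.
\end{proof}

\begin{prop}\label{prop:mf}
Let $z=(m,\bar m)$ and $\lambda\ge0$. Suppose that, along a sequence of sizes, the measure
proportional to $e^{H-\lambda L|M-z|^2}$ concentrates at $M=z$ in probability. Then $z\in\cF$.
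In particular $\cG\subset\cF$.
\end{prop}

\begin{proof}
Write $\langle\cdot\rangle$ for this measure and put $h=\kappa^{1/2}wm\cdot\bu_1-\eta_1$. Let
$H^-$ be the exponent $H-\lambda L|M-z|^2$ evaluated at $s_1=0$. It does not involve $\bu_1$,
$\eta_1$ or the first row of $r$, and
\[
H-\lambda L|M-z|^2=H^-+s_1\bigl(h+(r\tau)_1\bigr)+\mathcal E,\qquad
|\mathcal E|\le C(1+\lambda)|\bu_1|\Bigl(|M-z|+\frac{|\bu_1|}L\Bigr).
\]
The maximum of $|\mathcal E|$ over configurations is bounded in probability, and $M$ concentrates
at $z$. Hence $\langle|e^{-\mathcal E}-1|\rangle\to0$ in probability. Apply
Lemma~\ref{lem:cavity} to the measure defined by $H^-$ and take the logarithmic derivative in
$h$. This gives
\[
\frac{\langle s_1e^{-\mathcal E}\rangle}{\langle e^{-\mathcal E}\rangle}=\tanh(h+c_L),
\]
with $c_L$ admissible and independent of $(\bu_1,\eta_1)$. By symmetry between sites,
\[
\EE\langle\hat s\rangle=\EE[\bu_1\langle s_1\rangle]=\EE[\bu_1\tanh(h+c_L)]+o(1).
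\]
The left side tends to $\bar m$, because $\max_s|\hat s|$ has a second moment bounded in $L$.
Any limit point in law of $c_L$ is admissible and satisfies the first equation
in~\eqref{eq:mf}. The second equation is obtained by removing a hidden unit. The last assertion
follows from Lemma~\ref{lem:ground}(i).
\end{proof}

The hypothesis does not require $z$ to minimize the free energy globally. Thus $\cF$ also
contains every metastable state that can be isolated by a trap.

\subsection{Response of one layer to an arbitrary bias}

For Gaussian components and no bias, integration by parts shows that the magnetization induced
by a field $x\cdot\bu$ is parallel to $x$. For other laws, the correction is described
in~\cite{DFF} through an auxiliary density $p^\star$, which is the zero-bias transform
of~\cite{GoRe}. A bias correlated with $\bu$ adds a further, nonlinear correction. The next lemma
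confines it to a single ellipsoid, whose squared semi-axes have a bounded sum. We write
$\|\cdot\|_\HS$ for the Hilbert--Schmidt norm.

\begin{lem}\label{lem:response}
Assume (I). There is a $K\times K$ matrix $J$, depending only on the law of $(\bu,\eta)$, with
$\|J\|_\HS^2\le3$ and with the following property. For every $|x|\le2\kappa_*R$ and every
admissible $c$ independent of $(\bu,\eta)$, there is a vector $|\xi|\le C$ such that
\[
\bigl|\EE[u^\alpha\tanh(x\cdot\bu-\eta+c)]-\chi x_\alpha-(J\xi)_\alpha\bigr|\le C|x_\alpha|^3
\qquad\text{for all }\alpha,
\]
where $\chi=\EE\sech^2(x\cdot\bu-\eta+c)$. If $\eta$ is independent of $\bu$, then $J=0$.
\end{lem}

\begin{proof}
It suffices to treat a deterministic $c\in\RR$, with the bound $|\xi|\le C(1+|c|)$, and then to
average over $c$.

\emph{Separation of the bias.} Let $T$ be an independent variable with density
$t/(2\sinh(\pi t/2))$. Its characteristic function is $\sech^2$, and $\EE T^2=2$. Put
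\[
h=x\cdot\bu+c,\qquad \phi=\frac{e^{iTh}-1}{iT},\qquad f=\EE[e^{-iT\eta}\mid\bu,T].
\]
Since $\tanh(h-\eta)+\tanh\eta=\int_0^h\sech^2(y-\eta)\,dy$ and $\chi=\EE[e^{iTh}f]$, we have
\begin{equation}\label{eq:sep}
\EE[u^\alpha\tanh(h-\eta)]-\chi x_\alpha
=-\EE[u^\alpha\tanh\eta]+\EE\bigl[(u^\alpha\phi-x_\alpha e^{iTh})f\bigr].
\end{equation}
Note that $|f|\le1$ and that $f$ does not depend on $x$ or $c$.

We work in the complex space $L^2(\bu,T)$, with norm $\|\cdot\|$. Let $\EE_\alpha$ be the average
over $u^\alpha$, and put $\Pi_\alpha=1-\EE_\alpha$ and $\Lambda=\sum_\alpha\Pi_\alpha$. The
$\Pi_\alpha$ are commuting orthogonal projections, and $\Lambda\ge1$ on the range of each of
them. We can therefore define $f_\alpha=\Lambda^{-1/2}\Pi_\alpha f$, and
\begin{equation}\label{eq:bessel}
\sum_\alpha\|f_\alpha\|^2\le\|f\|^2\le1,\qquad
\EE[kf]=\EE[(\Lambda^{1/2}k)f_\alpha]\quad\text{whenever }\EE_\alpha k=0.
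\end{equation}
With $h_\alpha=h-x_\alpha u^\alpha$, we decompose
\begin{gather}
u^\alpha\phi-x_\alpha e^{iTh}
=u^\alpha\EE_\alpha\phi+e^{iTh_\alpha}\Pi_\alpha\ell_\alpha+e^{iTh_\alpha}\EE_\alpha\ell_\alpha,
\label{eq:three}\\
\ell_\alpha\egaldef u^\alpha\,\frac{\Pi_\alpha e^{iTx_\alpha u^\alpha}}{iT}
-x_\alpha e^{iTx_\alpha u^\alpha}.\nonumber
\end{gather}

\emph{First term.} For every function $\psi$ we have
$\Lambda(u^\alpha\EE_\alpha\psi)=u^\alpha\EE_\alpha(1+\Lambda)\psi$. The same relation then holds
for the square roots. With $\xi'=(1+\Lambda)^{1/2}\phi$, equation~\eqref{eq:bessel} gives
\[
\EE[u^\alpha(\EE_\alpha\phi)f]=\EE[\xi'\,\EE_\alpha(u^\alpha f_\alpha)],\qquad
\|\EE_\alpha(u^\alpha f_\alpha)\|\le\|f_\alpha\|.
\]
As a function of $h$, $\phi$ is $1$-Lipschitz and vanishes at zero. Hence
$\|\xi'\|^2=\|\phi\|^2+\sum_\beta\|\Pi_\beta\phi\|^2\le c^2+2|x|^2$.

\emph{Second term.} Call it $k$. We have
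$|\ell_\alpha|\le|x_\alpha|(1+|u^\alpha|+|u^\alpha|^2)$, so that
$\EE_\alpha|\Pi_\alpha\ell_\alpha|^2\le9\kappa_ux_\alpha^2$. For $\beta\ne\alpha$ we also have
$\EE_\beta|\Pi_\beta e^{iTh_\alpha}|^2\le T^2x_\beta^2$. Therefore
\[
\|\Lambda^{1/2}k\|^2=\sum_\beta\|\Pi_\beta k\|^2\le9\kappa_ux_\alpha^2(1+2|x|^2).
\]
By~\eqref{eq:bessel}, $\operatorname{Re}\EE[kf]=\|f_\alpha\|\,\xi''_\alpha$ for a real number
$|\xi''_\alpha|\le C|x_\alpha|$.

\emph{Third term.} By symmetry of $u^\alpha$ and Taylor's formula,
\[
|\EE_\alpha\ell_\alpha|
=\Bigl|\EE_\alpha\Bigl[\frac{u^\alpha\sin(Tx_\alpha u^\alpha)}T
-x_\alpha\cos(Tx_\alpha u^\alpha)\Bigr]\Bigr|
\le\Bigl(\frac{\kappa_u}6+\frac12\Bigr)T^2|x_\alpha|^3.
\]
This term contributes at most $C|x_\alpha|^3$ to~\eqref{eq:sep}.

Take real parts. Up to the last error, the right side of~\eqref{eq:sep} is the $\alpha$-th
coordinate of the image of $(-1,\xi',\xi'')$ under the real-linear map
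\[
(y,y',y'')\longmapsto\Bigl(y\,\EE[u^\alpha\tanh\eta]
+\operatorname{Re}\EE[y'\,\EE_\alpha(u^\alpha f_\alpha)]+\|f_\alpha\|\,y''_\alpha\Bigr)_{\alpha\le K},
\]
defined on $\RR\oplus L^2\oplus\RR^K$. This map does not depend on $x$ or $c$. Its squared
Hilbert--Schmidt norm is at most $3$, by Bessel's inequality and~\eqref{eq:bessel}. Restricting
it to the orthogonal complement of its kernel, which has dimension at most $K$, gives $J$. If
$\eta$ is independent of $\bu$, then $f$ depends only on $T$ and the map vanishes.
\end{proof}

\subsection{Counting the fixed points}

The spectrum enters through its degeneracy at scale $\Delta$,
\[
\nu(\Delta)\egaldef\max_{y\in\RR}\#\{\alpha:\ y\le w_\alpha\le y+\Delta\}.
\]

\begin{thm}\label{thm:upper}
For every spectrum with $w_1\le R$, every $\sigma\ge0$ and all $\epsilon,\Delta\in(0,1]$,
\begin{align}
\log\cN_\epsilon(\cF)&\le C\log\frac2\epsilon\,\Bigl(\nu(\Delta)+\frac1{\epsilon\Delta}\Bigr)
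&&\text{under (I) and (S)},\label{eq:up1}\\
\log\cN_\epsilon(\cF)&\le C\log\frac2\epsilon\,\Bigl(\nu(\Delta)+\frac1{(\epsilon\Delta)^2}\Bigr)
&&\text{under (I) alone}.\label{eq:up2}
\end{align}
\end{thm}

\begin{proof}
By symmetry between the layers it suffices to cover the possible values of $m$. We show that
they lie close to a small number of subspaces of small dimension. Write $\nu=\nu(\Delta)$.

\emph{Reduction to one equation.} Let $(m,\bar m)\in\cF$, and put $x=\kappa^{1/2}wm-a$ and
$y=\kappa^{-1/2}w\bar m-b$. Under (S) we apply Lemma~\ref{lem:response} at $x$ and $y$ with the
biases $\eta^\perp,\theta^\perp$, so that the two matrices $J,\bar J$ vanish. Under (I) alone we
set $a=b=0$ and apply it with the biases $\eta,\theta$. In both cases
\begin{equation}\label{eq:two}
|\bar m_\alpha-\chi x_\alpha-(J\xi)_\alpha|\le C|x_\alpha|^3,\qquad
|m_\alpha-\bar\chi y_\alpha-(\bar J\bar\xi)_\alpha|\le C|y_\alpha|^3,
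\end{equation}
with $\chi,\bar\chi\in(0,1]$. Let $\rho_\alpha=|x_\alpha|+|y_\alpha|+|m_\alpha|$, so that
$\sum_\alpha\rho_\alpha^2\le C$. Substituting the first relation into the second gives
\begin{equation}\label{eq:one}
|(1-\chi\bar\chi w_\alpha^2)m_\alpha-(B\zeta)_\alpha|\le C\rho_\alpha^3
\qquad\text{for some }|\zeta|\le1.
\end{equation}
Here $B$ is the two-column matrix $C\,[\,wa,\ b\,]$ under (S), and the block matrix
$C\,[\,wJ,\ \bar J\,]$ otherwise. It is the same for all points of $\cF$, and $\|B\|_\HS\le C$.

Round $\chi\bar\chi$ up to $t\in\{1/K,2/K,\dots,1\}$ and put $D_\alpha=1-tw_\alpha^2$. Then
\begin{equation}\label{eq:rounded}
|D_\alpha m_\alpha-(B\zeta)_\alpha|\le\delta_\alpha\rho_\alpha,\qquad
\delta_\alpha\egaldef C\rho_\alpha^2+\frac{R^2}K,\qquad\sum_\alpha\delta_\alpha\le C.
\end{equation}
With $w_*=\min(t^{-1/2},2R)$ we have
\begin{equation}\label{eq:D}
|D_\alpha|\ge|1-\sqrt t\,w_\alpha|\ge\frac{|w_\alpha-w_*|}{2R}.
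\end{equation}

\emph{Resonant and exceptional modes.} Fix $t$. Let $I_0=\{\alpha:|w_\alpha-w_*|\le\Delta\}$, and
for $k\ge1$ let $I_k=\{\alpha:k\Delta<|w_\alpha-w_*|\le(k+1)\Delta\}$. Each of these sets has at
most $2\nu$ elements. Write $k(\alpha)=k$ for $\alpha\in I_k$. The set
\[
X=\{\alpha\notin I_0:\ \delta_\alpha>\epsilon|D_\alpha|\}
\]
depends on the fixed point. By~\eqref{eq:rounded} and~\eqref{eq:D} it satisfies
$\sum_{\alpha\in X}k(\alpha)\le Q\egaldef C/(\epsilon\Delta)$. Thus $|X|\le Q$, and the number of
possible sets $X$ is at most
\[
\sum_{X}e^{Q-\sum_{\alpha\in X}k(\alpha)}\le e^Q\prod_{k\ge1}(1+e^{-k})^{2\nu}\le e^{Q+2\nu}.
\]

\emph{The other modes.} Let $B'$ be obtained from $B$ by setting the rows in $I_0$ to zero and
dividing each other row $\alpha$ by $D_\alpha$. By~\eqref{eq:rounded},
\[
|m_\alpha-(B'\zeta)_\alpha|\le\epsilon\rho_\alpha\qquad\text{for }\alpha\notin I_0\cup X.
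\]
Let $\mathcal V$ be spanned by the left singular vectors of $B'$ with singular value above
$\epsilon$. It depends only on $t$, and $B'\zeta$ is within distance $\epsilon$ of it. Since
$\|B'\|_\HS\le C/\Delta$, its dimension is at most $d=C/(\epsilon\Delta)^2$. Under (S) we can
take $d=2$.

Consequently $m$ is within distance $C\epsilon$ of the unit ball of
$\mathcal V+\RR^{I_0\cup X}$. There are at most $Ke^{Q+2\nu}$ such subspaces. The unit ball of
each is covered by $(3/\epsilon)^{2\nu+Q+d}$ balls of radius $\epsilon$. Finally
$K\le\nu(1+R/\Delta)$, so $\log K\le\nu+R/\Delta$. Replacing $\epsilon$ by $\epsilon/C$ concludes
the proof.
\end{proof}

At fixed resolution and for large $n$, having $e^n$ states therefore requires $\Omega(n)$
singular values in a window of width $O(1/n)$ with simple biases, or $O(1/\sqrt n)$ in general.
The proof also gives a sum rule for the condensed modes, which involves no resolution.

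\begin{cor}\label{cor:sum}
Assume (I) and (S) with $a=b=0$. For every $(m,\bar m)\in\cF$ there is a number $w_*$ such that
\[
\sum_{\alpha:\ m_\alpha\ne0}|w_\alpha-w_*|\le C.
\]
If consecutive singular values differ by at least $1/K$, at most $C\sqrt K$ modes are condensed.
\end{cor}

\begin{proof}
Here $B=0$, and~\eqref{eq:two} gives $\rho_\alpha\le C|m_\alpha|$. Divide~\eqref{eq:one} by
$|m_\alpha|$ and use~\eqref{eq:D} with $t=\chi\bar\chi$. This gives
$|w_\alpha-w_*|\le Cm_\alpha^2$ whenever $m_\alpha\neq0$, and we sum over $\alpha$. For $n$
points with spacing at least $1/K$, the sum is at least $(n^2-1)/(4K)$.
\end{proof}

These bounds restrict the data that the machine can fit. Let $\cN=\cN_\epsilon(\cF)$, and
consider a data distribution under which $\hat s$ falls in any given ball of radius $2\epsilon$
with probability at most $1/(2\cN)$. By Lemma~\ref{lem:ground}(ii) and
Proposition~\ref{prop:mf}, w.h.p.\ half of its mass lies on a set of $P$-measure at most
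$e^{-\gamma L}$. Its Kullback--Leibler divergence from the visible marginal of the RBM is then
at least $\gamma L/2-\log2$, which is extensive.

\section{Optimality: the Laplace compositional phase}\label{sec:lower}

\subsection{A family of machines with Laplace components}

A Laplace variable of unit variance can be written $\sqrt A\,g$, with $A$ exponential of mean one
and $g$ an independent standard Gaussian. In this section $\bu$ has i.i.d.\ Laplace components
and $\eta=0$. A hidden unit carries a label $\omega\in\{0,1\}$, with $\PP(\omega=1)\ge1/2$, and
\begin{equation}\label{eq:family}
v^\alpha=\sqrt{A_\alpha}\,g_\alpha,\qquad\theta=K(1-\omega).
\end{equation}
Each $A_\alpha$ is exponential of mean one, and the joint law of $(A,\omega)$ will be chosen
later. The $g_\alpha$ are i.i.d.\ standard Gaussian and independent of $(A,\omega)$. The
$v^\alpha$ are then uncorrelated Laplace variables. The bias is purely transverse, since
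$\EE[\theta\bv]=0$.

The units with $\omega=0$ are almost frozen. On the other units, mode $\alpha$ has the effective
singular value $w_\alpha\sqrt{d_\alpha}$. We set
\[
d_\alpha\egaldef\EE[A_\alpha\mid\omega=1],\qquad
\tilde w\egaldef\max_\alpha w_\alpha\sqrt{d_\alpha},
\]
and we assume $w_1/2\le\tilde w\le w_1$. We also assume $w_1\ge w_0$, where
$w_0=w_0(\sigma,\kappa)$ is large enough to ensure
\begin{equation}\label{eq:w0}
\tilde w\Bigl(\frac1\pi-\frac14\Bigr)\ge C_0+3,\qquad\frac{\tilde w}{4\kappa_*}\ge x_0,
\end{equation}
with $C_0\egaldef2\kappa_*(1+\sigma)$ and $x_0\egaldef80\sqrt{1+\kappa_*\sigma^2}$. At fixed
$\kappa$ one can take $w_0$ proportional to $1+\sigma$.

\subsection{Comparison with machines of rank one}

Let $S,S'$ be nonnegative random variables of mean at most one. Let the $U_i$ be independent
copies of $\sqrt S\,g$. Let $V_j=0$ if $\omega_j=0$, and otherwise let $V_j$ be an independent
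copy of $\sqrt{S'}\,g$. With $\mu=N_h^{-1}\sum_jV_j\tau_j$ and $\bar\mu=N_v^{-1}\sum_iU_is_i$,
define
\[
\Phi(S,S')\egaldef\frac1L\EE\log\sum_{s,\tau}
\exp\Bigl(L\tilde w\mu\bar\mu+s^Tr\tau-\sum_j\theta_j\tau_j\Bigr).
\]
We shall compare these quantities without computing any of them. Put
$\Phi_0=L^{-1}\EE\sum_j\theta_j$. By the standard bound on Gaussian matrices~\cite{DaSz},
w.h.p.\ $\|r\|\le\sigma(\kappa^{1/4}+\kappa^{-1/4})+o(1)$. Since $|s^Tr\tau|\le L\|r\|$, w.h.p.
\begin{equation}\label{eq:crude}
\frac1L\log\sum_{s,\tau}\exp\Bigl(s^Tr\tau-\sum_j\theta_j\tau_j\Bigr)\le\Phi_0+C_0.
\end{equation}
For a lower bound, keep the single configuration with $s_i=\operatorname{sign}U_i$, with
$\tau_j=\operatorname{sign}V_j$ if $\omega_j=1$, and with $\tau_j=-1$ otherwise. This gives
\begin{equation}\label{eq:gauss}
\Phi(1,1)\ge\Phi_0+\frac{\tilde w}\pi\ge\Phi_0+\frac{\tilde w}4+C_0+3.
\end{equation}

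The contribution of a single unit is described by
\[
G_{x,c}(t)\egaldef\EE\log\cosh(x\sqrt t\,g+c),\qquad t\ge0,
\]
where $c$ is admissible and independent of $g$. Appendix~\ref{app:G} shows that
\begin{align}
&0\le G_{x,c}'\le x^2/2,\qquad|G_{x,c}''|\le x^4/2,\label{eq:Ga}\\
&G_{x,c}(t)\le G_{x,c}(1)+G_{x,c}'(1)(t-1)-\min\bigl((t-1)^2,1\bigr)
\qquad\text{if }|x|\ge x_0.\label{eq:Gb}
\end{align}

\begin{lem}\label{lem:replace}
Let $S,\hat S,S'$ be nonnegative with means at most one, and let $\Gamma\in\RR$. Suppose that
$\EE G_{x,c}(\hat S)-\EE G_{x,c}(S)\ge\Gamma$ for all admissible $c$ and all
$|x|\le2\kappa_*R$. Then
\begin{align*}
\Phi(\hat S,S')&\ge\Phi(S,S')+\kappa^{-1/2}\,\Gamma-o(1),\\
\Phi(S',\hat S)&\ge\Phi(S',S)+\kappa^{1/2}\,\PP(\omega=1)\,\Gamma-o(1).
\end{align*}
For either inequality, along a sequence of sizes on which the $\Phi$ on its right side is at
least $\Phi(1,1)-2$, the hypothesis is needed only for $x_0\le|x|\le2\kappa_*R$.
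\end{lem}

\begin{proof}
Condition on the pairs $(V_j,\theta_j)$. W.h.p.\ $|\mu|\le2$ for all $\tau$. Cut $[-2,2]$ into
finitely many intervals of length at most $\delta$, and group the configurations $\tau$ according
to the interval containing $\mu$. A nonempty group $\mathcal T$ contributes
\[
Z_{\mathcal T}=\sum_{\tau\in\mathcal T}e^{-\sum_j\theta_j\tau_j}
\prod_i2\cosh\bigl(\kappa^{1/2}\tilde w\mu\,U_i+(r\tau)_i\bigr).
\]
Replace $\kappa^{1/2}\tilde w\mu$ by one of its values $x$ on $\mathcal T$. This changes
$\log Z_{\mathcal T}$ by at most $C\delta\sum_i|U_i|$. Now replace the $U_i$ by copies of
$\hat S^{1/2}g$, one at a time. By Lemma~\ref{lem:cavity}, each replacement changes the
conditional mean of the logarithm by $\EE G_{x,c}(\hat S)-\EE G_{x,c}(S)\ge\Gamma$, for some
admissible $c$. Finally restore the dependence on $\mu$.

The conditional variances are $O(L)$, and the number of groups does not grow with $L$. Hence
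w.h.p.\ every $\log Z_{\mathcal T}$ has changed by at least $N_v\Gamma-C\delta L$. Summing over
the groups, using self-averaging and letting $\delta\to0$ gives the first inequality. For the
second we condition on the $U_i$ and the $\omega_j$, group the configurations $s$ according to
$\bar\mu$, and replace the $V_j$ for which $\omega_j=1$.

For the last statement, note that w.h.p.\ $|\mu|,|\bar\mu|\le1+o(1)$. By~\eqref{eq:crude}, the
configurations with $\min(|\mu|,|\bar\mu|)<1/4$ contribute at most
$\exp L(\Phi_0+\tilde w/4+C_0+o(1))$. By~\eqref{eq:gauss} and self-averaging, this is w.h.p.\ a
negligible fraction of the initial partition function. We may therefore use only intervals
contained in $[-2,-1/4]\cup[1/4,2]$, and then $|x|\ge x_0$ by~\eqref{eq:w0}.
\end{proof}

\subsection{Nature of the ground states}

For a unit vector $\be\in\RR^K$ let $S_\be=\sum_\alpha e_\alpha^2A'_\alpha$, where the
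$A'_\alpha$ are i.i.d.\ exponential of mean one. Let $S'_\be$ have the law of
$\tilde w^{-2}\sum_\alpha w_\alpha^2e_\alpha^2A_\alpha$ given $\omega=1$. Then $\EE S_\be=1$ and
$\EE S'_\be\le1$. The quantity $\Phi(S_\be,S'_\be)$ corresponds to the projection of the machine
on $\be$:
\begin{equation}\label{eq:proj}
U_i=\be\cdot\bu_i,\qquad V_j=\omega_j\tilde V_j,\qquad
\tilde V_j\egaldef\frac{w\be\cdot\bv_j}{\tilde w}.
\end{equation}
Let $\be_n$ be the unit vector whose first $n$ coordinates equal $n^{-1/2}$.

\begin{prop}\label{prop:deloc}
In the setting of this section, suppose that
\begin{equation}\label{eq:flat}
|\EE S'_{\be_n}-1|+\EE(S'_{\be_n}-1)^2\le\frac8n
\end{equation}
for some $n\le K$ larger than a constant $n_0(R,\sigma,\kappa)$. Then every $(m,\bar m)\in\cG$
satisfies
\[
|\bar m|\ge\frac18,\qquad\sum_\alpha\bar m_\alpha^4\le\frac Cn|\bar m|^4.
\]
Moreover $\log\cN_{1/16}(\cG)\ge n/C$.
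\end{prop}

\begin{proof}
Write $\Phi_K=L^{-1}\EE\log Z$ for the full machine.

\emph{Step 1: spreading over $n$ modes almost reaches the Gaussian value.} Condition on $r$, on
the $\be_n\cdot\bu_i$, and on the pairs $(\omega_j,\omega_j\bv_j)$. By exchangeability the
conditional mean of $\bu_i$ is $(\be_n\cdot\bu_i)\be_n$, and that of $\bv_j$ is
$\omega_j\bv_j$. The conditional mean of $W_{ij}$ is thus $\tilde wU_iV_j/L+r_{ij}$, with
$\be=\be_n$ in~\eqref{eq:proj}. Since $\log Z$ is convex in $W$, Jensen's inequality gives
$\Phi_K\ge\Phi(S_{\be_n},S'_{\be_n})$.

The variance of $S_{\be_n}$ is $1/n$. By~\eqref{eq:Ga} and~\eqref{eq:flat},
Lemma~\ref{lem:replace} applies to each layer with $S=1$ and $\Gamma=-C/n$. Hence
\begin{equation}\label{eq:step1}
\Phi_K\ge\Phi(1,1)-\frac Cn-o(1).
\end{equation}
We choose $n_0$ so that the terms $C/n$ here and in~\eqref{eq:step2} are at most one.

\emph{Step 2: a ground state is described by its projection.} Let $z=(m,\bar m)\in\cG$, and
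restrict the sizes to the sequence of Lemma~\ref{lem:ground}(i). Up to a factor $e^{o(L)}$, $Z$
is then carried by the configurations with $|M-z|\le\delta$. Using~\eqref{eq:crude} and letting
$\delta\to0$, we get $\Phi_K\le\Phi_0+C_0+w_1|\bar m|+o(1)$. Together with~\eqref{eq:step1}
and~\eqref{eq:gauss}, this gives $w_1|\bar m|\ge\tilde w/4$. So $|\bar m|\ge1/8$.

Let $\be=\bar m/|\bar m|$. On the same configurations, the part of $\hat s$ orthogonal to $\be$
has norm at most $\delta$, so w.h.p.
\[
|w\hat\tau\cdot\hat s-(w\hat\tau\cdot\be)(\be\cdot\hat s)|\le2R\delta.
\]
Therefore $\Phi_K$ is at most $o(1)$ plus the value for the rank-one machine with components
$U_i$ and $\tilde V_j$.

It remains to set $\tilde V_j$ to zero on the frozen units. At fixed $s$, summing over such a
unit gives a factor $2\cosh(h_j-K)$, where
$h_j=\kappa^{-1/2}\tilde w\bar\mu\tilde V_j+(r^Ts)_j$. Considering separately $h\le K/2$ and
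$h>K/2$, we find
\[
0\le\log2\cosh(h-K)-(K-h)=\log\bigl(1+e^{2(h-K)}\bigr)\le\frac{1+8h^2}K.
\]
W.h.p., and uniformly in $s$, removing these $\tilde V_j$ therefore lowers the logarithm of the
weight of $s$ by at most
\[
C\Bigl|\sum_{j:\,\omega_j=0}\tilde V_j\Bigr|
+\frac CK\Bigl(N_h+\sum_j\tilde V_j^2+\|r\|^2N_v\Bigr)\le o(L)+\frac{CL}K.
\]
We used that $\tilde V_j$ is centered given $\omega_j$ and that $\EE\tilde V_j^2\le4$. Since
$K\ge n$, we conclude from~\eqref{eq:step1} that
\begin{equation}\label{eq:step2}
\Phi(S_\be,S'_\be)\ge\Phi(1,1)-\frac Cn-o(1).
\end{equation}

\emph{Step 3: a localized direction falls short of the Gaussian value.} Put
$\iota=\sum_\alpha e_\alpha^4\le1$. An exponential variable of mean one has variance $1$ and
fourth central moment $9$. So $\EE(S_\be-1)^2=\iota$ and $\EE(S_\be-1)^4\le9\iota^2$. By the
Paley--Zygmund inequality, $(S_\be-1)^2\ge\iota/2$ with probability at least $1/36$. For
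$|x|\ge x_0$, inequality~\eqref{eq:Gb} now gives
\[
G_{x,c}(1)-\EE G_{x,c}(S_\be)\ge\frac\iota{72},\qquad G_{x,c}(1)-\EE G_{x,c}(S'_\be)\ge0.
\]
The second bound uses $\EE S'_\be\le1$ and $G'_{x,c}\ge0$. By~\eqref{eq:step2} we may apply the
last statement of Lemma~\ref{lem:replace}, first to the visible layer and then to the hidden one:
\[
\Phi(1,1)\ge\Phi(1,S'_\be)-o(1)\ge\Phi(S_\be,S'_\be)+\frac{\iota}{72\sqrt\kappa}-o(1).
\]
Comparing with~\eqref{eq:step2} gives $\iota\le C/n$.

\emph{Step 4: counting the reversed states.} Changing the signs of all the $u_i^\alpha$ and
$v_j^\alpha$ for one $\alpha$ preserves both $H$ and the law of the disorder. Hence
$\EE\log Z_z$, and with it $\cG$, is invariant under
$(m_\alpha,\bar m_\alpha)\to(-m_\alpha,-\bar m_\alpha)$. Let $\bar m'$ be obtained from $\bar m$
by independent uniform changes of sign. For any fixed $y\in\RR^K$,
\[
|\bar m'-y|^2\ge|\bar m|^2\sum_\alpha e_\alpha^2\beta_\alpha,
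\]
where the $\beta_\alpha$ are independent fair $\{0,1\}$ variables, indicating that
$\bar m'_\alpha$ and $y_\alpha$ have opposite signs (zero counts as positive for $y_\alpha$). By
Hoeffding's inequality, $|\bar m'-y|\le|\bar m|/2$ has probability at most $e^{-1/(8\iota)}$.
As $|\bar m|/2\ge1/16$, covering $\cG$ requires at least $e^{1/(8\iota)}\ge e^{n/C}$ balls of
radius $1/16$.
\end{proof}

\subsection{The three constructions}

Let $\nu_+(\Delta)\egaldef\#\{\alpha:w_\alpha\ge w_1-\Delta\}$ count the modes in the top window.

\begin{thm}\label{thm:lower}
Let $\sigma\ge0$, $w_0(\sigma,\kappa)\le w_1\le R$ and $\Delta\in(0,1]$. Let $\bu$ have i.i.d.\
Laplace components and let $\eta=0$. Then $\log\cN_{1/16}(\cG)\ge n/C-1$ in each of the following
cases.
\begin{itemize}
\item[(a)] $\bv$ has i.i.d.\ Laplace components, $\theta=0$, and
$n=\lfloor\min(\nu_+(\Delta),\Delta^{-1})\rfloor$.
\item[(b)] $\bv$ has i.i.d.\ Laplace components, $\theta\in\{0,K\}$ is a suitable transverse bias
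correlated with $\bv$, and $n=\lfloor\min(\nu_+(\Delta),\Delta^{-2})\rfloor$.
\item[(c)] $\bv$ follows a suitable mixture of two product laws, with uncorrelated Laplace
components, $\theta\in\{0,K\}$ is a suitable transverse bias, and
$n=\#\{\alpha:w_\alpha\ge w_1/\sqrt2\}$.
\end{itemize}
\end{thm}

\begin{proof}
For $n\le n_0$ the bound holds because $\cG$ is not empty. Otherwise it suffices to choose the
law of $(A,\omega)$ in~\eqref{eq:family} so that $w_1/2\le\tilde w\le w_1$
and~\eqref{eq:flat} hold.

(a) Take $\omega=1$ and independent $A_\alpha$, so that $\tilde w=w_1$. For $\alpha\le n$ we have
$w_1-w_\alpha\le1/n$. Hence $|\EE S'_{\be_n}-1|\le1/n$, and the variance of $S'_{\be_n}$ is at
most $1/n$.

In the two other cases we take $\PP(\omega=1)=1/2$ and arrange that
\begin{equation}\label{eq:target}
d_\alpha=\frac{w_n^2}{w_\alpha^2}\quad(\alpha\le n),\qquad d_\alpha=1\quad(\alpha>n).
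\end{equation}
The first $n$ effective singular values are then all equal to $\tilde w=w_n\ge w_1/\sqrt2$, and
$\EE S'_{\be_n}=1$.

(b) Let the $A_\alpha$ be independent, and write ${\bf1}=(1,\dots,1)$. The set of vectors
$\EE[\psi(A)(A-{\bf1})]$, for measurable $|\psi|\le1$, is convex and compact. Its support
function at a unit vector $\be$ is $\EE|Y|$, with $Y=\be\cdot(A-{\bf1})$. By H\"older's
inequality,
\[
\EE|Y|\ge\frac{(\EE Y^2)^{3/2}}{(\EE Y^4)^{1/2}}\ge\frac13.
\]
So this set contains the centered ball of radius $1/3$. The target~\eqref{eq:target} satisfies
$|d-{\bf1}|\le2\sqrt n\,\Delta/w_n\le1/6$. We can thus find $|\psi_0|\le1$ with
$\EE[\psi_0(A)(A-{\bf1})]=2(d-{\bf1})$. Put
\[
\psi=\frac{\psi_0-\EE\psi_0}2,\qquad\PP(\omega=1\mid A)=\frac{1+\psi(A)}2.
\]
Then $\PP(\omega=1)=1/2$ and $\EE[A\mid\omega=1]=d$. The conditional law of $A$ has density at
most $2$ with respect to the original one. The variance of $S'_{\be_n}$ is therefore at most
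$2(w_1/w_n)^4/n\le8/n$.

(c) Here $d_\alpha\in[1/2,1]$. Given $\omega=1$, let the $A_\alpha$ be independent exponential
variables with means $d_\alpha$. Given $\omega=0$, let them be independent with densities
$2e^{-t}-d_\alpha^{-1}e^{-t/d_\alpha}$, which are nonnegative on $t\ge0$. Each $A_\alpha$ is then
exponential of mean one, and $S'_{\be_n}$ has variance $1/n$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match, up to constants, whenever $\nu_+$ and $\nu$
are comparable. The simplest instance is the following.

\begin{cor}\label{cor:main}
Fix $\sigma\ge0$, $\kappa$, $R\ge w_1\ge w_0(\sigma,\kappa)$ and $0<\epsilon\le1/16$. Let
$w_\alpha=w_1-(\alpha-1)/K$, and consider the machines of Section~\ref{sec:model} whose
components have Laplace marginals. As $K\to\infty$, the largest value of
$\log\cN_\epsilon(\cG)$ is
\[
\Theta(K^{1/2})\ \text{ under (I) and (S)},\qquad
\Theta(K^{2/3})\ \text{ under (I)},\qquad
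\Theta(K)\ \text{ with neither condition}.
\]
The same holds for $\log\cN_\epsilon(\cF)$.
\end{cor}

\begin{proof}
We have $\cG\subset\cF$ and $K\Delta\le\nu_+(\Delta)\le\nu(\Delta)\le K\Delta+1$. Take
$\Delta=K^{-1/2}$ in~\eqref{eq:up1} and in Theorem~\ref{thm:lower}(a). Take $\Delta=K^{-1/3}$
in~\eqref{eq:up2} and in Theorem~\ref{thm:lower}(b). In case (c) we have $n=K$, while
$\cN_\epsilon(\cF)\le(5/\epsilon)^{2K}$ always holds.
\end{proof}

\section{Discussion}\label{sec:discussion}

For bounded singular values and at fixed resolution, the picture is as follows.
\begin{itemize}
\item {\bf(i) The size of the compositional phase.} With independent components and no bias, the
condensed modes of every fixed point obey a sum rule. For spacing $1/K$ only $O(\sqrt K)$ of them
condense, whatever the symmetric law of finite kurtosis. The Laplace law chosen in~\cite{DFF}
already reaches this order when $w_1\ge w_0$, so no other fixed law of this class improves the
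exponent.
\item {\bf(ii) The role of transverse biases.} If they act as an independent random field, the
bound $\exp O(K^{1/2})$ remains in force. If they are correlated with the components, they can
raise the exponent to $2/3$, and no further.
\item {\bf(iii) The role of independence.} The machines (b) and (c) of Theorem~\ref{thm:lower}
have the same spectrum, the same marginal laws for components and biases, and the same covariance
matrix. For even spacing, the logarithms of their numbers of states are of order $K^{2/3}$ and
$K$. The spectrum and the kurtosis of the singular vectors therefore do not determine how many
clusters a machine can hold.
\end{itemize}

Several restrictions should be kept in mind. The limit $L\to\infty$ is taken first, so free
energy differences of order $o(L)$ between ground states are not resolved. The biases are
independent of the noise matrix. The lower bounds are proved for $w_1\ge w_0$, and not down to
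the ferromagnetic transition. They match the upper bounds only when the spectrum is about as
dense at its top as anywhere else. The exponent $2/3$ is reached with biases of size $K$, and we
have not proved that biases bounded uniformly in $K$ suffice.

Finally, our results are static. They show that a machine of the form~\eqref{eq:model}, with
bounded singular values and a fixed symmetric marginal law, cannot acquire $\exp\Omega(K)$
separated states unless its spectrum becomes nearly degenerate or its components become
dependent. It would be interesting to know which of these two routes the learning dynamics takes.

\end{document}
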